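# Towards Understanding the Dimension Cost of Self-Cooccurrence

Claude

*Autonomous unpublished manuscript*

## Abstract

Words tend to recur in their own contexts. The csPMI theory of word analogies idealizes this by giving words a common self-cooccurrence probability $\rho$, and it also ties context vectors to word vectors. We ask how many dimensions these assumptions need when they hold for all $n$ words of a vocabulary. We answer this as $n\to\infty$, for symmetric, positive co-occurrence distributions that have Zipf frequencies and are factorized exactly. If the mean PMI of two independently drawn words must be at least $-L_*$, for a constant $L_*>L_0=-\log(1-\rho)$, then the least possible dimension is asymptotic to $\log^2 n/(8(L_*-L_0))$. Tying context vectors to word vectors in GloVe multiplies this by an explicit factor strictly between $1$ and $4/3$. Reflecting one coordinate removes the factor, and further reflections gain nothing to leading order. We also bound entropy by the csPMI spectrum under constant self-cooccurrence, for any word frequencies and any rank.

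## 1 Introduction

Embedding models such as skip-gram with negative sampling (SGNS) and GloVe can be read as factorizations of a matrix of co-occurrence statistics (Levy and Goldberg, 2014; Pennington et al., 2014). Ethayarajh et al. (2019) use this view to describe analogies and Euclidean distances through one statistic, the *co-occurrence shifted PMI* (csPMI). Besides exact reconstruction, the revised version of their argument relies on two assumptions. The *self-cooccurrence assumption* says that $p(w|w)$ is a constant $\rho$. The *word-context assumption* excludes reflections between the word and context spaces, so that context vectors are positive multiples of word vectors. Unlike the theory of Gittens et al. (2017), theirs does not require words to be equally frequent.

The first assumption forces a large diagonal. It gives $\text{PMI}(w,w)=\log(\rho/p(w))$, which is of order $\log n$ for a rare word in a vocabulary of size $n$. A matrix of low rank can have such a diagonal only if its other entries compensate. For example, $n$ equally frequent words fit on a circle in the plane, with co-occurrence decaying as a Gaussian function of distance, but then most pairs of words almost never co-occur. How many dimensions are needed if frequencies obey Zipf's law and a typical pair co-occurs at a rate comparable to chance?

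We answer this question with sharp constants, for symmetric and positive co-occurrence distributions in which every word satisfies $p(w|w)=\rho$. We measure the departure from chance by $L$, the negative mean PMI of two independently drawn words. Once the frequencies are fixed, specifying $L$ is the same as specifying the mean csPMI. Write $L_0=-\log(1-\rho)$. Our results are as follows:

1. Fix $\rho$ and $L_*>L_0$. Over all Zipf corpora with $L\le L_*$, the least dimension of an exact SGNS or GloVe factorization is
$$(1+o(1))\,\frac{\log^2 n}{8(L_*-L_0)}.$$
The lower bound holds even if reflected coordinates are unlimited and are not counted.

2. In the same setting, the word-context assumption multiplies the least GloVe dimension by an explicit factor. The factor always exceeds $1$ and tends to $4/3$ as $L_*$ grows. One reflected coordinate is enough to remove it.

3. For any frequencies, and with no low-rank assumption, the entropy of the vocabulary is bounded by the eigenvalues of the csPMI matrix. Negative eigenvalues lower this bound by cancelling the largest positive ones.

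We also give a lower bound that allows for random reconstruction error. Our results concern the most favourable corpus, so a particular corpus may need more dimensions.

## 2 Related Work

**Dimensionality** Yin and Shen (2018) choose the dimension for a given corpus by a bias-variance trade-off. Arora et al. (2016) obtain approximately low-rank PMI from a generative model of given dimension. To our knowledge, the dimension forced by self-cooccurrence has not been studied. The standard tool for matrices with a large diagonal is $\operatorname{rank}(M)\ge(\operatorname{tr}M)^2/\operatorname{tr}(M^2)$ (Welch, 1974; Alon, 2009). It requires the second moment of the PMI, which $L$ does not control, because a few pairs can have very negative PMI.

**Reflections** Allen et al. (2019) observe that negative PMI eigenvalues force word and context vectors to differ, and relate the two by sign changes. Assylbekov and Takhanov (2019) argue from a random model that about half of the coordinates change sign. We determine how much such sign changes can reduce the dimension.

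**Gaussian Extremal Inequalities** Zou et al. (2026) prove that Gaussians are extremal for information-constrained couplings of a distribution in Euclidean space with itself. For positive semidefinite matrices, our Lemma 1 is an inequality of that kind, and we do not claim that case as new. We need it for matrices with arbitrarily many negative eigenvalues. The perturbation in its proof was suggested by stochastic localization (Eldan, 2013).

**Other Tools** The quantity $L$ is the *lautum information* of Palomar and Verdú (2008). The function $Z$ in Definition 4 arises in exponential families of random permutations (Mukherjee, 2016). We also use the moment inequality of Sidelnikov (1974) and matrix scaling (Sinkhorn, 1964), and we include short proofs of the forms needed.

## 3 The Cost of Self-Cooccurrence

### 3.1 Formalizing Dimension

**Definition 1** *A corpus on $n$ words is a symmetric matrix of positive real numbers $p(x,y)$ with total $1$ and row sums $p(x)$. Its statistics are*
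$$\text{PMI}(x,y)=\log\frac{p(x,y)}{p(x)p(y)},\qquad \text{csPMI}(x,y)=\log\frac{p(x,y)^2}{p(x)p(y)}.$$

Logarithms are natural and $H$ denotes entropy. In an expectation $\mathbb E_\mu$, the words $x$ and $y$ are drawn independently from $\mu$.

**Definition 2** *The lautum information of a corpus is $L=-\mathbb E_p\,\text{PMI}(x,y)$.*

This is the KL divergence of $p(x)p(y)$ from $p(x,y)$, so $L\ge0$. The mean csPMI is $-2(H(p)+L)$.

**Definition 3** *Restrict the quadratic form of a symmetric matrix to vectors whose entries sum to zero. The numbers of positive and negative eigenvalues of this restriction are its numbers of positive and reflected directions. For the PMI matrix we denote them by $d_+$ and $d_-$.*

Terms of the form $a_x+a_y$ do not affect the restriction. Hence the PMI, csPMI and log-count matrices have the same $d_+$ and $d_-$. Diagonalizing gives vectors $\vec x_\pm\in\mathbb R^{d_\pm}$ and numbers $a_x$ with
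$$\text{PMI}(x,y)=\langle\vec x_+,\vec y_+\rangle-\langle\vec x_-,\vec y_-\rangle+a_x+a_y. \tag{1}$$

An exact SGNS factorization with $k\ge1$ negative samples satisfies $\langle\vec x,\vec y_c\rangle=\text{PMI}(x,y)-\log k$. An exact GloVe factorization has $\langle\vec x,\vec y_c\rangle$ equal to $\log p(x,y)$ minus a bias for each of the two words. Either needs at least $d_++d_-$ dimensions.

Conversely, (1) is a GloVe factorization of that dimension, in which $\vec x_c$ is $\vec x$ with $d_-$ coordinates reflected. Two more coordinates absorb the biases and the shift, giving an SGNS factorization.

**Self-Cooccurrence Assumption** *There is a $\rho\in(0,1)$ with $p(x,x)=\rho\,p(x)$ for every word $x$.*

**Word-Context Assumption** *There is a $\lambda>0$ with $\vec x_c=\lambda\vec x$ for every word $x$.*

Ethayarajh et al. (2019) impose the first assumption on the words of an analogy, whereas we impose it on all words. We state the second in the form that they derive from it. A corpus has an exact GloVe factorization satisfying the second assumption iff $d_-=0$. Under both assumptions, (1) gives their distance formula, $\|\vec x_+-\vec y_+\|^2=2\log\rho-\text{csPMI}(x,y)$.

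**Definition 4** *For $\beta>0$, let*
$$Z(\beta)=\sup\big\{\beta\,\mathbb E[UU']-I(U;U')\big\},$$
*where $I$ is mutual information and the supremum is over all pairs of random variables that are each uniform on $[0,1]$.*

Knopp and Sinkhorn (1968) show that a positive continuous kernel on $[0,1]^2$ can be multiplied by positive continuous functions of each variable so that its marginals become uniform. These functions are unique up to a constant factor. By symmetry, there is a continuous $f$ for which $e^{\beta uu'-f(u)-f(u')}$ is a density with uniform marginals. The objective in Definition 4 equals $2\int f$ minus the KL divergence of $(U,U')$ from this density. The supremum is therefore attained by this density, and
$$Z(\beta)=2\int_0^1 f(u)\,du. \tag{2}$$

**Definition 5** *A Zipf corpus has words $x=1,\dots,n$, has $p(x)\propto1/x$, and satisfies the self-cooccurrence assumption.*

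**Zipf Dimension Theorem** *Fix $\rho\in(0,1)$ and $\beta>0$, and let $L_0=-\log(1-\rho)$. Let $d=d(n)$ satisfy $\log^2 n/(2d)\to\beta$. As $n\to\infty$, the infimum of $L$ over Zipf corpora with $d_+\le d$ converges to*
$$\begin{cases}L_0+Z(\beta)&\text{if we require } d_-=0,\\ L_0+\beta/4&\text{if we require } d_-\le1,\\ L_0+\beta/4&\text{if } d_-\text{ is unrestricted.}\end{cases}$$

Section 3.2 gives the inequality behind the unrestricted lower bound, and section 3.3 treats $d_-=0$. Section 3.4 constructs matching corpora, and section 3.5 completes the proof.

For Zipf corpora we write $N=\log n$, $u_x=(\log x)/N$, and $\ell_x=\text{PMI}(x,x)=\log(\rho/p(x))$. Implicit constants may depend on $\rho$ and $\beta$. Since $\sum_{i\le x}1/i=\log x+O(1)$, we have, uniformly in $x$,
$$p(x)=O(1/N),\qquad \ell_x=Nu_x+\log N+O(1). \tag{3}$$
If $U$ is uniform on $[0,1]$ and $x(U)$ is the corresponding quantile of $p$, the same estimate gives
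$$u_{x(U)}=U+O(1/N). \tag{4}$$

### 3.2 Diagonals and Positive Directions

This section makes no assumption about frequencies. Let $c(\theta)=-\frac12\log(1-\theta^2)$. For a symmetric matrix $B$, a distribution $\mu$, and nonnegative weights $q$ that are positive on the support of $\mu$, define
$$\Gamma_\theta(\mu,q,B)=\theta\,\mathbb E_\mu B(x,x)+(1-\theta)\,\mathbb E_\mu B(x,y)-2\,\mathbb E_\mu\log\frac{\mu(x)}{q(x)}-\log\sum_{x,y}q(x)q(y)e^{B(x,y)}.$$
Rescaling $q$ does not change this quantity.

We write $B[\phi]=\mathbb E_\mu[\phi(x)B(x,y)\phi(y)]$. On the mean-zero functions in $L^2(\mu)$, this quadratic form has trace
$$T(\mu,B)=\mathbb E_\mu B(x,x)-\mathbb E_\mu B(x,y).$$

**Lemma 1** *Let $v_1,\dots,v_m$ be functions on the vocabulary such that $z^\top Bz\le\sum_i\langle v_i,z\rangle^2$ whenever the entries of $z$ sum to zero. For all $\mu$, $q$ and $1>\theta_0\ge\theta_1\ge\dots\ge\theta_m\ge0$,*
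$$\Gamma_{\theta_0}(\mu,q,B)\le\sum_{i=1}^m\big[c(\theta_i)+(\theta_0-\theta_i)\operatorname{Var}_\mu(v_i)\big].$$

We maximize $\Gamma$ over a compact family and bound how quickly the maximum grows with $\theta$. Set $\theta_{m+1}=0$ and fix $j\in\{0,\dots,m\}$. Let $v=(v_1,\dots,v_j)$. For a symmetric $j\times j$ matrix $S$ with $0\preceq S\preceq I$, let
$$B_S(x,y)=B(x,y)-\langle v(x),(I-S)v(y)\rangle.$$
For $t\in[\theta_{j+1},\theta_j]$, define
$$F_j(t)=\max_{\mu,q,S}\Big\{\Gamma_t(\mu,q,B_S)-\sum_{i>j}(t-\theta_i)\operatorname{Var}_\mu(v_i)\Big\}. \tag{5}$$
Here $q$ is normalized to sum to $1$, and the objective is $-\infty$ if $q$ vanishes somewhere on the support of $\mu$. The objective is upper semicontinuous on a compact set, so the maximum is attained.

Fix a maximizer. Deleting any weight of $q$ outside the support of $\mu$ would increase the objective, so the two supports agree. We work on this common support and perturb the maximizer in three ways.

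*Varying $q$.* Let $\pi(x,y)$ be the distribution proportional to $q(x)q(y)e^{B_S(x,y)}$. The derivative of the objective in $\log q(x)$ is $2\mu(x)-2\sum_y\pi(x,y)$. It must vanish, so both marginals of $\pi$ equal $\mu$.

*Varying $S$.* Let $\Phi\subset L^2(\mu)$ be the span of the centered coordinates of $S^{1/2}v$, so that $\dim\Phi\le j$. Take $\phi\in\Phi$ of unit norm, and write $\phi+\gamma=\langle\alpha,S^{1/2}v\rangle$ for a constant $\gamma$ and a vector $\alpha$. Put $r=\sum_{x,y}\pi(x,y)\phi(x)\phi(y)$.

For small $\epsilon>0$, the matrix $S^{1/2}(I-\epsilon\alpha\alpha^\top)S^{1/2}$ is admissible. Using it subtracts $\epsilon(\phi(x)+\gamma)(\phi(y)+\gamma)$ from $B_S(x,y)$. The derivative of the objective at $\epsilon=0$ is
$$-t(1+\gamma^2)-(1-t)\gamma^2+(r+\gamma^2)=r-t.$$
Hence $r\le t$.

*Varying $\mu$ and $q$ together.* With the same $\phi$, and with $\eta=1/(1+t)$, replace $\mu$ by $\mu(1+\epsilon\phi)$ and $q$ by $q(1+\epsilon\eta\phi)$. Both signs of $\epsilon$ are allowed. The first term of $\Gamma_t$ is linear in $\epsilon$. The remaining terms of the objective contribute, in order, the following coefficient of $\epsilon^2$:
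$$(1-t)B_S[\phi]-(1-\eta)^2-\eta^2r+\sum_{i>j}(t-\theta_i)(\mathbb E_\mu\phi v_i)^2.$$
This is at most zero, and the last sum is nonnegative. Since $r\le t$,
$$B_S[\phi]\le\frac{(1-\eta)^2+\eta^2t}{1-t}=\frac{t}{1-t^2}=c'(t). \tag{6}$$

Now let $\psi$ have mean zero and be orthogonal to $\Phi$. The hypothesis of the lemma, applied to $z=\mu\psi$, gives
$$B_S[\psi]\le\|\mathbb E_\mu[\psi\,S^{1/2}v]\|^2+\sum_{i>j}(\mathbb E_\mu\psi v_i)^2=\sum_{i>j}(\mathbb E_\mu\psi v_i)^2.$$
Sum (6) over an orthonormal basis of $\Phi$, and sum the last bound over an orthonormal basis of its mean-zero complement. Bessel's inequality yields
$$T(\mu,B_S)-\sum_{i>j}\operatorname{Var}_\mu(v_i)\le j\,c'(t). \tag{7}$$

The objective in (5) is affine in $t$, and its slope is the left side of (7). Evaluating the maximizer for $t$ at a smaller $t'$ therefore gives $F_j(t)-F_j(t')\le j(t-t')c'(t)$. Summing over finer and finer partitions,
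$$F_j(\theta_j)-F_j(\theta_{j+1})\le j\,[c(\theta_j)-c(\theta_{j+1})].$$
For $j<m$, extending $S$ by a diagonal entry $1$ shows that $F_j(\theta_{j+1})\le F_{j+1}(\theta_{j+1})$. Jensen's inequality gives $F_m(0)\le0$. Chaining these bounds, we obtain $F_0(\theta_0)\le\sum_{i=1}^m c(\theta_i)$, which is the lemma. ∎

**Lemma 2** *Let $M$ be a symmetric matrix with at most $d$ positive directions, and let $p$ be any distribution. Put*
$$\Lambda=\log\mathbb E_p\,e^{M(x,y)},\qquad h_M=\mathbb E_pM(x,x)-\Lambda,\qquad L_M=\Lambda-\mathbb E_pM(x,y).$$
*Then*
$$s\,h_M-L_M\le ds^2/2\quad\text{for all } s\ge0. \tag{8}$$
*In particular, $h_M^2\le2dL_M$ whenever $h_M\ge0$.*

A decomposition of $M$ as in (1) supplies $d$ functions $v_i$ for Lemma 1. Take $\mu=q=p$ and set every $\theta_i$ equal to $\theta$. This gives
$$\theta h_M-(1-\theta)L_M\le d\,c(\theta)\le\frac{d\theta^2}{2(1-\theta)}.$$
Dividing by $1-\theta$ and setting $s=\theta/(1-\theta)$ proves (8). Optimizing over $s$ gives the last claim. ∎

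For $M=\text{PMI}$ we have $\Lambda=0$. Thus every corpus that satisfies the self-cooccurrence assumption and has $H(p)\ge\log(1/\rho)$ obeys
$$2\,d_+L\ \ge\ \big(H(p)-\log(1/\rho)\big)^2. \tag{9}$$

### 3.3 Corpora without Reflections

**Lemma 3** *In the setting of the theorem, every Zipf corpus with $d_+\le d$ and $d_-=0$ has $L\ge L_0+Z(\beta)-o(1)$.*

We may assume that $L\le L_0+Z(\beta)$. Write $\text{PMI}(x,y)=\langle\vec x,\vec y\rangle+a_x+a_y$ with $\vec x\in\mathbb R^d$. Translating the vectors only changes the biases, so we take $\mathbb E_p\vec x=0$. Then $L=-2\,\mathbb E_pa_x$.

For each $x$ we have $\sum_yp(y)e^{\text{PMI}(x,y)}=1$, so Jensen's inequality gives $a_x\le L/2$. By (3),
$$\|\vec x\|^2=\ell_x-2a_x\ge Nu_x+\log N-O(1). \tag{10}$$

Let $q(x)=p(x)e^{a_x}$, and let $P_J(t)=\sum_{j\le J}t^j/j!$. Fix $J$. The inequality $P_{2J+1}(t)\le e^t$ holds for all real $t$, and the off-diagonal entries of the corpus sum to $1-\rho$. Therefore
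$$1-\rho\ \ge\ \sum_{x,y}q(x)q(y)P_{2J+1}(\langle\vec x,\vec y\rangle)-\sum_xq(x)^2P_{2J+1}(\|\vec x\|^2). \tag{11}$$
Since $q(x)^2=\rho\,p(x)e^{-\|\vec x\|^2}$, the last sum is $o(1)$ by (10).

In the first sum, the term of degree $i$ is $\|\sum_xq(x)\vec x^{\otimes i}\|^2/i!$. It is nonnegative, so we may discard the odd degrees.

For the even degrees, let $\xi$ be uniform on the unit sphere, and put
$$\gamma_j=\mathbb E\,\xi_1^{2j}=\frac{(2j-1)!!}{d(d+2)\cdots(d+2j-2)}.$$
The tensor $\mathbb E\,\xi^{\otimes2j}$ has squared norm $\gamma_j$, and its inner product with $\vec x^{\otimes2j}$ is $\gamma_j\|\vec x\|^{2j}$. Cauchy-Schwarz now gives Sidelnikov's inequality,
$$\Big\|\sum_xq(x)\vec x^{\otimes2j}\Big\|^2\ge\gamma_j\Big(\sum_xq(x)\|\vec x\|^{2j}\Big)^2.$$
For large $n$, (10) gives $\|\vec x\|^2\ge Nu_x$. Moreover, $N^{2j}\gamma_j/(2j)!\to\beta^j/j!$. Hence (11) implies
$$\mathbb E_p\big[e^{a_x+a_y}P_J(\beta u_xu_y)\big]\le1-\rho+o(1). \tag{12}$$

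Let $(U,U')$ attain $Z(\beta)$, and let $\pi$ be the law of $(x(U),x(U'))$. Both marginals of $\pi$ are $p$, and its mutual information is at most $I(U;U')$. By Jensen's inequality under $\pi$, the logarithm of the left side of (12) is at least
$$-L+\sum_{x,y}\pi(x,y)\log P_J(\beta u_xu_y)-I(U;U').$$
Using (4), we obtain
$$L\ge L_0+\mathbb E\log P_J(\beta UU')-I(U;U')-o(1).$$
As $J\to\infty$, $\log P_J(t)\to t$ uniformly on $[0,\beta]$, which proves the lemma. ∎

### 3.4 Constructing Zipf Corpora

**Lemma 4** *In the setting of the theorem, let $\kappa$ be a continuous symmetric function on $[0,1]^2$ with $\iint e^{\beta uu'-\kappa(u,u')}\,du\,du'=1$. For all large $n$, there is a Zipf corpus with*
$$\text{PMI}(x,y)=\langle\vec x,\vec y\rangle-\kappa(u_x,u_y)+a_x+a_y,\qquad\vec x\in\mathbb R^d,$$
*and with $L\le L_0+\iint\kappa+o(1)$.*

We choose the directions of the vectors at random. We then choose the biases to obtain the right frequencies, and the lengths to obtain the right diagonal. Constants may now also depend on $\kappa$, and we abbreviate $\kappa_{xy}=\kappa(u_x,u_y)$.

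*Directions.* Draw unit vectors $e_x$ independently and uniformly from $\{\pm d^{-1/2}\}^d$, and let $g_{xy}=\langle e_x,e_y\rangle$. For $x\ne y$, $g_{xy}$ is an average of $d$ independent signs, so $\mathbb E\,e^{\tau g_{xy}}\le e^{\tau^2/(2d)}$ for all real $\tau$. By a union bound, the event
$$|g_{xy}|\le\sqrt{6N/d}\quad\text{for all } x\ne y \tag{13}$$
fails with probability at most $1/n$. Define
$$Y_1=\sum_{x\ne y}p(x)p(y)\,e^{N\sqrt{u_xu_y}\,g_{xy}+N^{4/5}|g_{xy}|-\kappa_{xy}},\qquad Y_2=\sum_{x\ne y}p(x)p(y)\,e^{2N|g_{xy}|}.$$

Since $d$ is of order $N^2$, we have $\mathbb EY_2=O(1)$. For $Y_1$, apply Hölder's inequality with conjugate exponents $s$ and $s'=N^{1/5}$:
$$\mathbb E\,e^{N\sqrt{u_xu_y}\,g_{xy}+N^{4/5}|g_{xy}|}\le e^{sN^2u_xu_y/(2d)}\cdot2^{1/s'}e^{s'N^{8/5}/(2d)}=e^{\beta u_xu_y+o(1)}.$$
The error is uniform in $x$ and $y$. By (4) and the hypothesis on $\kappa$, it follows that $\mathbb EY_1\le1+o(1)$.

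The nonnegative variable $Y_1+N^{-1/2}Y_2+2\cdot\mathbf 1[(13)\text{ fails}]$ thus has mean at most $1+o(1)$. We fix directions for which it is at most its mean. For large $n$, (13) then holds, and
$$Y_1\le1+o(1),\qquad Y_2\le2\sqrt N. \tag{14}$$

*Biases.* For squared lengths $t\in[0,2N]^n$, let
$$A_t(x,y)=\sqrt{t_xt_y}\,g_{xy}-\kappa_{xy}.$$
By (13), the off-diagonal entries are bounded in absolute value by some $R=O(\sqrt N)$, uniformly in $t$. Consider the following function of $a\in\mathbb R^n$:
$$\sum_{x\ne y}p(x)p(y)e^{A_t(x,y)+a_x+a_y}-2(1-\rho)\sum_xp(x)a_x.$$

Its Hessian is positive definite when $n\ge3$. It also tends to infinity in every direction $z\ne0$. This is clear if $z_x+z_y>0$ for some $x\ne y$. Otherwise $\sum_xp(x)z_x<0$, because every $p(x)<1/2$, and so the linear term grows. The function therefore has a unique minimizer $a=a(t)$, which is continuous in $t$ by the implicit function theorem.

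At the minimizer, the off-diagonal entries $G(x,y)=p(x)p(y)e^{A_t(x,y)+a_x+a_y}$ have row sums $(1-\rho)p(x)$. Applying Jensen's inequality to $e^{-a_x-a_y}$ under the distribution $G/(1-\rho)$ gives
$$-2\,\mathbb E_pa_x\le L_0+\log\sum_{x\ne y}p(x)p(y)e^{A_t(x,y)}. \tag{15}$$

To bound the individual biases, put $W_x=\sum_{y\ne x}p(y)e^{a_y}$. The equation for row $x$ implies
$$|a_x+\log W_x+L_0|\le\max_{y\ne x}|A_t(x,y)|\le R. \tag{16}$$
The entries of $G$ outside row and column $x$ sum to $(1-\rho)(1-2p(x))$, and this sum is at most $e^RW_x^2$. Hence $\log W_x\ge-R/2-O(1)$, and (16) gives $a_x\le3R/2+O(1)$ for every $x$. The same upper bound then holds for $\log W_x$. A second use of (16) shows that
$$|a_x|=O(\sqrt N)\quad\text{uniformly in } x\text{ and } t. \tag{17}$$

*Lengths.* The error in the diagonal entry of $x$ is
$$\Delta_x(t)=t_x-\kappa_{xx}+2a_x(t)-\ell_x.$$
If $t_x=2N$, then $\Delta_x>0$ for large $n$, by (3) and (17).

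Suppose instead that $t_x=0$. The sum in (15) is $O(Y_2)=O(\sqrt N)$, so $\sum_yp(y)a_y\ge-\frac14\log N-O(1)$. Since $p(x)=O(1/N)$ and (17) holds, Jensen's inequality over $y\ne x$ gives $\log W_x\ge-\frac14\log N-O(1)$.

Row $x$ of $A_t$ is bounded when $t_x=0$. The first inequality in (16) therefore yields $2a_x\le\frac12\log N+O(1)$. As $\ell_x\ge\log N-O(1)$, we conclude that $\Delta_x<0$ for large $n$.

The Poincaré-Miranda theorem states that a continuous map from an $n$-dimensional cube to $\mathbb R^n$ has a zero if, for each $x$, its $x$-th component has opposite signs on the two $x$-th faces (see Kulpa, 1997). Fix a zero $t$ of $\Delta$, and set
$$\vec x=\sqrt{t_x}\,e_x,\qquad p(x,y)=p(x)p(y)e^{A_t(x,y)+a_x+a_y}$$
for all $x$ and $y$, including $x=y$. The diagonal entry of row $x$ is $\rho\,p(x)$, and its other entries sum to $(1-\rho)p(x)$. This is a Zipf corpus of the required form.

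It remains to bound $L$. From $\Delta=0$, (3) and (17), we get $t_x=Nu_x+O(\sqrt N)$. Hence $\sqrt{t_xt_y}=N\sqrt{u_xu_y}+O(N^{3/4})$, and for large $n$ the sum in (15) is at most $Y_1$. By (4), (14) and (15),
$$L=-\|\mathbb E_p\vec x\|^2+\mathbb E_p\kappa_{xy}-2\,\mathbb E_pa_x\le\iint\kappa+L_0+o(1).\qquad∎$$

### 3.5 Proof of the Zipf Dimension Theorem

For $d_-=0$, the lower bound is Lemma 3. For the upper bound, apply Lemma 4 with $\kappa(u,u')=f(u)+f(u')$, where $f$ is the function in (2). This choice is absorbed by the biases, so $d_-=0$, and $\iint\kappa=Z(\beta)$.

For the other two upper bounds, apply Lemma 4 with $\kappa(u,u')=\beta uu'$. This adds the single reflected coordinate $\sqrt\beta\,u_x$, and $\iint\kappa=\beta/4$.

Finally, take any Zipf corpus with $d_+\le d$, and fix $\epsilon\in(0,1)$. We apply Lemma 2 to $M=(1-\epsilon)\,\text{PMI}$. By Jensen's inequality, the off-diagonal pairs contribute at most $(1-\rho)^{1-\epsilon}$ to $\mathbb E_pe^M$. The diagonal contributes $\rho^{1-\epsilon}\sum_xp(x)^{1+\epsilon}=o(1)$. Thus $\Lambda\le-(1-\epsilon)L_0+o(1)$.

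By (3) and (4), $\mathbb E_p\ell_x=(\frac12+o(1))N$. It follows that
$$h_M\ge(1-\epsilon-o(1))\,N/2,\qquad L_M\le(1-\epsilon)(L-L_0)+o(1).$$
Lemma 2 now gives $L-L_0\ge(1-\epsilon)\beta/4-o(1)$. Letting $\epsilon\to0$ completes the proof. ∎

Since $L_M\ge0$ always holds, the same argument shows that $L\ge L_0-o(1)$ for Zipf corpora of any dimension.

### 3.6 Robustness to Noise

The bound (9) has a version that allows reconstruction error. Suppose that a $d$-dimensional model reconstructs $\widehat M=\text{PMI}+\varepsilon$, once its biases or shift are restored. Assume that the errors $\varepsilon_{xy}$ are random with mean zero. They may depend on one another arbitrarily. Suppose that
$$\delta=\log\sum_{x,y}p(x,y)\,\mathbb E\,e^{\varepsilon_{xy}}$$
is finite. For Gaussian errors, as in the noise model of Ethayarajh et al. (2019), $\mathbb E\,e^{\varepsilon_{xy}}=e^{\sigma_{xy}^2/2}$, where $\sigma_{xy}^2$ is the variance.

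Under the self-cooccurrence assumption, if $H(p)\ge\log(1/\rho)+\delta$, then
$$2d\,(L+\delta)\ \ge\ \big(H(p)-\log(1/\rho)-\delta\big)^2. \tag{18}$$

To see this, let $M$ be the symmetric part of $\widehat M$. Its quadratic form vanishes on a subspace of codimension at most $d$ in the sum-zero vectors, so it has at most $d$ positive directions. Convexity gives $\mathbb E_pe^M\le\mathbb E_pe^{\widehat M}$. By Jensen's inequality, the average of $\Lambda$ over the noise is therefore at most $\delta$. Averaging (8) over the noise and optimizing over $s$ proves (18).

## 4 Consequences for Embedding Spaces

### 4.1 Counting Dimensions

**Corollary 1** *Fix $\rho$ and $L_*>L_0$. Over all Zipf corpora with $L\le L_*$, the least dimension of an exact SGNS factorization, and likewise of an exact GloVe factorization, is*
$$(1+o(1))\,\frac{\log^2 n}{8(L_*-L_0)}.$$

Apply the theorem with $\beta$ slightly above $4(L_*-L_0)$ for the lower bound, and slightly below it for the upper bound. The reflected coordinate and the two extra SGNS coordinates do not affect the leading term. ∎

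### 4.2 Is the Word-Context Assumption Free?

For SGNS, the word-context assumption is incompatible with exact reconstruction unless words are independent of their contexts. Averaging the SGNS identity would give $\lambda\|\mathbb E_p\vec x\|^2=-L-\log k$, which forces $L=0$. The biases of GloVe remove this obstruction, but a cost remains.

**Corollary 2** *Fix $\rho$ and $L_*>L_0$, and let $\beta_*$ be the solution of $Z(\beta_*)=L_*-L_0$. Over all Zipf corpora with $L\le L_*$, the least dimension of an exact GloVe factorization satisfying the word-context assumption is $(1+o(1))\log^2 n/(2\beta_*)$. Its ratio to the dimension in Corollary 1 converges to*
$$4Z(\beta_*)/\beta_*\in(1,\,4/3).$$
*This limit tends to $1$ as $L_*\downarrow L_0$, and to $4/3$ as $L_*\to\infty$.*

By Definition 4, $Z$ is convex, and $Z(\beta)/\beta$ is nondecreasing with values in $[1/4,1/3]$. Hence $Z$ is a continuous increasing bijection of $(0,\infty)$. The dimension formula follows from the theorem, as in Corollary 1.

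For small $\epsilon>0$, the density $1+\epsilon(2u-1)(2u'-1)$ has $\mathbb E[UU']=1/4+\epsilon/36$ and mutual information $O(\epsilon^2)$. This shows that $Z(\beta)>\beta/4$. The optimal pair has a density, so it has $\mathbb E[UU']<1/3$, and thus $Z(\beta)<\beta/3$.

As $\beta\to0$, Jensen's inequality gives $Z(\beta)\le\log\iint e^{\beta uu'}=\beta/4+O(\beta^2)$. For large $\beta$, choose one of $J$ equal subintervals at random and draw $U$ and $U'$ independently from it. This gives
$$Z(\beta)\ge\beta\Big(\frac13-\frac1{12J^2}\Big)-\log J,$$
so $Z(\beta)/\beta\to1/3$. ∎

The construction shows what the reflection does. Rare words need long vectors to reach their large self-PMI. The inner products of long vectors fluctuate more, and exponentiating them inflates the co-occurrence of rare words with each other. A bias cannot cancel this effect, because it depends on the product $u_xu_y$. One reflected coordinate, proportional to the logarithm of the frequency rank, cancels it to leading order.

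### 4.3 Interpreting the csPMI Spectrum

The bound (9) counts every positive direction equally, so it says little about a matrix of high rank. Lemma 1 also gives a bound in which small eigenvalues count for little. For $b\ge0$, let
$$C(b)=\min_{0\le\theta<1}\big[(1-\theta)b+c(\theta)\big].$$
The minimizer $\theta(b)$ solves $\theta/(1-\theta^2)=b$ and increases with $b$. We have $C(b)\le b$, and $C(b)=\frac12\log b+O(1)$ for large $b$.

**Corollary 3** *Take any corpus satisfying the self-cooccurrence assumption, and any distribution $\mu$ on its words. Consider the quadratic form of $\frac12\text{csPMI}$ on the mean-zero functions in $L^2(\mu)$. Let $b_1\ge\dots\ge b_m$ be its positive eigenvalues, and let*
$$T=\log\rho-\tfrac12\,\mathbb E_\mu\,\text{csPMI}(x,y)$$
*be its trace. If $T\ge0$, choose $\tau\ge0$ with $\sum_i\min(b_i,\tau)=T$. Then*
$$H(\mu)\le\log\frac1\rho+\sum_{i=1}^mC\big(\min(b_i,\tau)\big).$$
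*If $T<0$, then $H(\mu)\le\log(1/\rho)+T$.*

We apply Lemma 1 on the support of $\mu$ to $B=\frac12\text{csPMI}-\log\rho$, whose diagonal is zero. Take $q=\sqrt\mu$ and $v_i=\sqrt{b_i}\,\phi_i$, where the $\phi_i$ are orthonormal eigenfunctions. By the AM-GM inequality,
$$\sum_{x,y}q(x)q(y)e^{B(x,y)}=\frac1\rho\sum_{x,y}p(x,y)\sqrt{\frac{\mu(x)}{p(x)}\,\frac{\mu(y)}{p(y)}}\le\frac1\rho.$$
Lemma 1 therefore gives
$$H(\mu)+\log\rho\le(1-\theta_0)T+\sum_i\big[c(\theta_i)+(\theta_0-\theta_i)b_i\big].$$

If $T<0$, set every $\theta_i$ to zero. Otherwise let $b_i'=\min(b_i,\tau)$, $\theta_i=\theta(b_i')$ and $\theta_0=\theta(\tau)$. For each $i$, either $b_i=b_i'$ or $\theta_i=\theta_0$, so we may replace $b_i$ by $b_i'$ in the sum. Since $T=\sum_ib_i'$, the right side equals $\sum_iC(b_i')$. ∎

The total cut from the positive eigenvalues is exactly the total size of the negative ones. The word frequencies do not appear separately in the bound. Taking $\mu$ to be uniform therefore bounds the size of any set of words by $\rho$ and the spectrum of their csPMI values.

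## 5 Conclusion

For exactly factorized Zipf corpora with constant self-cooccurrence and a fixed bound $L_*>L_0$ on the lautum information, we determined the least embedding dimension to leading order. It grows as $\log^2 n$. In GloVe, the word-context assumption raises it by a factor between $1$ and $4/3$, and one reflected coordinate removes that factor. We also bounded entropy by the csPMI spectrum without assuming Zipf's law or low rank.

The sharp constants are asymptotic, and they concern positive probability distributions rather than finite counts. We ran no experiments, so how close natural corpora come to these limits remains open.
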